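# Exact Recovery in the Hypergraph Stochastic Block Model on an Arbitrary Host

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the general $d$-uniform hypergraph stochastic block model when hyperedges can appear only inside a known, deterministic *host* hypergraph with comparable degrees and small codegrees. On the complete host, Zhang and Tan expressed the exact recovery threshold through a generalized Chernoff–Hellinger divergence. We determine which models keep this threshold when the host changes. The answer depends only on a finite group, formed by the ways of relabeling the $d$ positions of a hyperedge separately without changing the model. If this group is trivial, the threshold holds on every host, connected or not. If it is diagonal, the threshold holds whenever every bottleneck of the host is crossed by $\omega(\log^2 n)$ hyperedges in expectation, and this order cannot be lowered in general. For $d\ge3$, every remaining model lies in the exceptional set of Zhang and Tan, and has a host with asymptotically equal codegrees on which even almost exact recovery is impossible. The main tool is a rigidity lemma: a locally typical labeling that explains the data must be close to a node-by-node relabeling of the truth that respects the group on most hyperedges. All results are information-theoretic.

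## I. Introduction

In the stochastic block model, $n$ nodes carry hidden community labels and edges are drawn independently given those labels. Exact recovery has a sharp threshold at logarithmic degree. It was located for two symmetric communities in [2], [3], and for general parameters by Abbe and Sandon [4]. For the $d$-uniform hypergraph model ($d$-HSBM), the two-community case was settled in [5]. Zhang and Tan [1] treated general parameters through the *generalized Chernoff–Hellinger (GCH) divergence*, and Dumitriu and Wang [6] treated non-uniform hypergraphs. The achievability theorem of [1] excludes a set $\Xi$ of models in which two communities have the same second-order degree profile.

In these works every $d$-set is a candidate hyperedge. The analysis in [1], however, also uses *sub-HSBMs*, which are generated on a fixed sub-hypergraph of the complete one. The sub-hypergraph used for initialization is called good if the initialization succeeds on it, and a random one is shown to be good. This suggests a question about the model itself:

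> On which fixed hypergraphs does the sub-HSBM obey the GCH threshold?

We call the fixed hypergraph the *host*. The following example shows that the pairwise structure of the host does not determine the answer. Take the model that [1] gives as an example of a point of $\Xi$, and take the host to be a Steiner triple system, so that every pair of nodes lies in exactly one candidate hyperedge. On the affine system over $\mathbb F_3$, the GCH threshold is correct. On the projective system over $\mathbb F_2$, recovery is impossible at every signal strength (Example 1).

Fixed hosts have mainly been studied for graphs. The works [7], [8] consider noisy measurements of label differences. In particular, Chen, Suh and Goldsmith [8] give minimum-cut conditions that are tight up to constants on homogeneous graphs. Sharp constants are known for particular geometries, including rings and grids with two communities [9] and Euclidean random graphs [10], [11]. Parity measurements on uniformly random hyperedges are treated in [12]. Our setting differs in three ways.

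1. The order $d$, the number of communities, the prior and the positive probability tensor are arbitrary. No group structure is assumed.
2. The host is deterministic. It need not have any geometry, expansion or dense part.
3. We seek the exact constant in the threshold.

We know of no earlier sharp threshold for general block models in this generality, even for $d=2$.

### A. Main Contributions

1. We prove the GCH converse on every admissible host (Theorem 1), and matching achievability under a covering condition on the host (Theorem 2).
2. We divide the models into three classes according to what they require of the host (Theorem 3). One class is a subset of $\Xi$ on which the failure of pairwise statistics is an information-theoretic obstruction.
3. We characterize the admissible hosts on which almost exact recovery survives the deletion of any vanishing fraction of the host (Theorem 4).

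The main difficulty is that there are $k^n$ competing labelings, while the true labels supply only $O(n)$ bits of randomness and the host supplies none. We compress the competitors before taking a union bound. The compression uses containers in the style of Kleitman–Winston and Sapozhenko [13], [14], together with exhaustive sampling as in [15]. For hosts without expansion we also use the cut-counting theorem of [16] and a clustering step familiar from facility location [17].

### B. Organization

Section II defines the model and Section III states the results. Section IV gives the estimator, which is analyzed in Section V. Section VI proves the impossibility results, and Section VII concludes. Two counting arguments are in the appendices.

## II. Preliminaries and Problem Statement

### A. Notation

A *labeling* is a vector $\sigma\in[k]^n$. Its restriction to $e\subseteq[n]$ is $\sigma_e$, and $\sigma^{v\to j}$ is obtained by setting coordinate $v$ to $j$. We write $e-v$ for $e\setminus\{v\}$ and $\operatorname{dist}$ for Hamming distance. "With high probability" (whp) means with probability $1-o(1)$.

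We use McDiarmid's inequality [19]: if changing the $u$-th of several independent variables changes $f$ by at most $c_u$, then each tail of $f-\mathbb Ef$ beyond $x$ has probability at most $\exp(-2x^2/\sum_uc_u^2)$.

### B. The $d$-HSBM on a host

Fix $d,k\ge2$, a prior $p$ on $[k]$ with smallest entry $p_{\min}>0$, and a symmetric function $Q:[k]^d\to(0,\infty)$. We assume that the slices $Q(i,\cdot)$, $i\in[k]$, are distinct, since otherwise two communities are indistinguishable.

A *host* assigns a weight $w_e\ge0$ to each $d$-subset $e$ of $[n]$. Sets of weight zero are ignored, and $w(F)$ denotes the total weight of a family $F$. The degrees and codegrees are
$$\Delta_v=w\{e:v\in e\},\qquad \Delta_{uv}=w\{e:u,v\in e\}\quad(u\ne v),\qquad \Delta_{vv}=0 .$$
The labels $Z_1,\dots,Z_n$ are i.i.d. with law $p$. Given $Z$, the hypergraph $G$ contains each $e$ independently with probability $w_eQ(Z_e)\log n$. The model of [1] is the complete host $w_e=n^{-(d-1)}$.

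**Definition 1.** A sequence of hosts is *admissible* if there are constants $0<a\le1\le b$ and a sequence $\kappa=\kappa_n\to0$ such that, for all $u,v$,
$$a\le\Delta_v\le b,\qquad \Delta_{uv}\le\kappa/\log n .$$

For example, an unweighted hypergraph with degrees $\Theta(D)$ and codegrees $o(D/\log n)$ is admissible with weights $\Theta(1/D)$. A regular linear hypergraph therefore only needs degree $\omega(\log n)$.

### C. Objective

The estimator knows $w,p,Q$ and observes $G$. It achieves *exact recovery* if whp its output equals $Z$ up to a permutation of $[k]$. It achieves *almost exact recovery* if whp this holds outside $o(n)$ nodes.

## III. Main Results and Discussions

### A. Separation and symmetry

Let $\varphi_t(q,q')=tq'+(1-t)q-q'^{\,t}q^{1-t}$. With $Y\sim p^{\otimes(d-1)}$, put
$$\psi_{ij}(t)=\mathbb E\,\varphi_t\big(Q(i,Y),Q(j,Y)\big),\qquad J=\min_{i\ne j}\max_{t\in[0,1]}\psi_{ij}(t)>0 .$$
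The minimum GCH divergence of [1] converges to $J/(d-1)!$.

A host is *above threshold* if $\sum_vn^{-J\Delta_v}\le n^{-\varepsilon}$ for some fixed $\varepsilon>0$ and all large $n$. It is *below threshold* if the sum is at least $n^{\varepsilon}$. When all degrees tend to $\Delta$, these conditions read $J\Delta>1$ and $J\Delta<1$.

In the same limit, the set $\Xi$ of [1] consists of the models for which the matrix $\big(\mathbb E\,Q(i,j,Z_3,\dots,Z_d)\big)_{i,j}$ has two equal rows.

A tuple of maps $g_1,\dots,g_d:[k]\to[k]$ *preserves* $Q$ if $Q(g_1z_1,\dots,g_dz_d)=Q(z)$ for all $z$. Such tuples are analogous to the autotopies of a Latin square. Let $\mathcal S_p$ be the group of permutations of $[k]$ that preserve $p$.

**Definition 2.** The *gauge group* $\Lambda$ consists of the tuples in $\mathcal S_p^d$ that preserve $Q$. The *automorphism group* is $\mathcal A=\{g:(g,\dots,g)\in\Lambda\}$. We call $\Lambda$ *diagonal* if all its tuples are constant.

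Since $Q$ is symmetric, $\Lambda$ is closed under reordering coordinates. A *field* is a vector $\pi\in\mathcal S_p^n$, acting on labelings by $(\pi z)_v=\pi_v(z_v)$. It *satisfies* $e$ if $\pi_e\in\Lambda$ and *violates* $e$ otherwise. Define
$$\operatorname{cost}(\pi)=w\{e:\pi_e\notin\Lambda\}.$$

**Definition 3.** A host is *tame* if there are a constant $K$ and a sequence $\epsilon_n\to0$ such that, for all large $n$ and every real $s\ge0$, the fields of cost at most $s$ are covered by at most $|\mathcal A|e^{\epsilon_ns}$ Hamming balls of radius $Ks$.

A sufficient condition is that, for some constant $h>0$,
$$\operatorname{cost}(\pi)\ge h\min_{g\in\mathcal A}|\{v:\pi_v\ne g\}|\quad\text{for all }\pi. \tag{1}$$

Finally, let $\partial S$ be the family of hyperedges meeting both $S$ and $S^c$. A nonempty set $S$ with $|S|\le n/2$ is a *bottleneck* if $w(\partial S)\le\frac12\sum_{v\in S}\Delta_v$. Let $\lambda$ be the minimum of $w(\partial S)$ over bottlenecks, with $\lambda=\infty$ if there are none.

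Since $w(\partial S)\ge\sum_{v\in S}(\Delta_v-|S|\kappa/\log n)$, every bottleneck has $\omega(\log n)$ nodes. Thus $\lambda=\omega(\log n)$ for every *expander*, meaning a host with $w(\partial S)=\Omega(|S|)$ for all $|S|\le n/2$.

### B. Main results and discussions

**Theorem 1 (Converse).** On an admissible host below threshold, every estimator recovers the partition exactly with probability $o(1)$.

**Theorem 2 (Achievability).** On a tame admissible host above threshold, Algorithm 1 achieves exact recovery.

**Theorem 3 (Classification).**

1. If $\Lambda$ is trivial, every admissible host is tame.
2. Suppose $\Lambda$ is diagonal and nontrivial.
   - Every admissible host with $\lambda=\omega(\log n)$ is tame.
   - Almost exact recovery is impossible on two disjoint complete hosts of equal size.
   - If some non-identity automorphism fixes a community, there are admissible hosts with arbitrarily large constant minimum degree and $\lambda=\Omega(\log n)$ on which exact recovery is impossible.
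3. Suppose $d\ge3$ and $\Lambda$ is not diagonal. Then $(p,Q)\in\Xi$. For every $\Delta>0$ there is a host with all degrees $(1+o(1))\Delta$ and all codegrees $(1+o(1))(d-1)\Delta/n$ on which almost exact recovery is impossible.

**Theorem 4 (Almost exact recovery).** Let the host be admissible, and replace the factor $\log n$ in the hyperedge probabilities by any $\gamma_n\to\infty$ with $\gamma_n\le\log n$. The following are equivalent.

1. Almost exact recovery is possible on every host obtained by deleting hyperedges of total weight $o(n)$.
2. Every sequence of fields of cost $o(n)$ is within distance $o(n)$ of a sequence of constant fields.

We note three consequences.

- For $d\ge3$, **the GCH threshold holds on all admissible hosts if and only if $\Lambda$ is trivial, and on all admissible expanders if and only if $\Lambda$ is diagonal.** In particular, outside $\Xi$ it holds whenever $\lambda=\omega(\log n)$.
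- The condition $\lambda=\omega(\log n)$ says that each bottleneck is crossed by $\omega(\log^2n)$ hyperedges of $G$ in expectation. This order is needed already for the usual planted partition with $k\ge3$ equally likely communities, where $Q$ depends only on whether all $d$ labels agree. There $\Lambda$ is diagonal, and a transposition fixes a community.
- The third class is a proper subset of $\Xi$. Take $d\ge3$, $k=2$, $p_1\ne p_2$ and $Q(z)=1+\prod_l\phi(z_l)$, with $\phi$ small, nonzero and of mean zero. This model lies in $\Xi$, but its gauge group is trivial.

**Example 1 (Two Steiner systems).** Let $d=3$ and let the labels be uniform signs. Put $Q=Q_1$ if $z_1z_2z_3=1$ and $Q=Q_2\ne Q_1$ otherwise. Then $J=\frac12(\sqrt{Q_1}-\sqrt{Q_2})^2$. A field is a sign function $f$, a triple is satisfied when its signs have product $1$, and $\mathcal A$ is trivial. In both hosts below, the hyperedges are the triples of distinct nodes summing to zero, weighted equally so that the degree is $\Delta$.

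On $\mathbb F_2^m\setminus\{0\}$, the field $f(v)=(-1)^{v_1}$ has cost zero. By Lemma 7 below, almost exact recovery is impossible for every $\Delta$.

On $\mathbb F_3^m$, suppose $f=-1$ on a fraction $x$ of the nodes. For $\xi\ne0$ we have $|\hat f(\xi)|=|\hat f(-\xi)|$, so $|\hat f(\xi)|\le2^{-1/2}$ by Parseval's identity. Hence
$$\mathbb E_{u,v}\,f(u)f(v)f(-u-v)=\sum_\xi\hat f(\xi)^3\le\max\{1-2x,\,2^{-1/2}\}.$$
The product is therefore $-1$ for at least a fraction $x/7$ of the pairs $(u,v)$. Pairs with $u=v$ account for only $x/n$. Thus (1) holds, and the exact recovery threshold is $J\Delta=1$.

### C. Recovering prior results

The complete host satisfies (1) for every model. Let $g$ be the most frequent value of $\pi$, taken on a set $U$ of at least $n/k!$ nodes. If $g\notin\mathcal A$, all hyperedges inside $U$ are violated. Otherwise, every hyperedge with exactly one node outside $U$ is violated, by Lemma 2(b) below.

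Theorems 1 and 2 therefore contain the information-theoretic thresholds of [1], [4], [5] for positive $Q$. They need no exception for $\Xi$, in agreement with the conjecture in [1]. They do not contain the polynomial-time guarantees of those papers. They also do not cover [10], [11], where each node has only $\Theta(\log n)$ neighbors in the host.

## IV. The Estimator for Exact Recovery

Call $\sigma$ *typical* if, for every node $v$ and every multiset $M$ of $d-1$ labels,
$$\big|\,w\{e\ni v:\sigma_{e-v}=M\}-\Delta_v\,\mathbb P(Y=M)\,\big|\le\kappa^{1/4},$$
where the equalities are between multisets. For typical $\sigma$ and any fixed symmetric function $H$, uniformly in $v$,
$$\sum_{e\ni v}w_eH(\sigma_{e-v})=\Delta_v\,\mathbb EH(Y)+o(1). \tag{2}$$
In particular, with $\beta=ap_{\min}^{d-1}/2$ and $n$ large,
$$w\{e\ni v:Q(i,\sigma_{e-v})\ne Q(j,\sigma_{e-v})\}\ge\beta\qquad(i\ne j). \tag{3}$$

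The log-likelihood is $L(\sigma)=\sum_e\ell_e(Q(\sigma_e))$. Here $\ell_e(q)$ equals $\log(qw_e\log n)$ if $e\in G$, and $\log(1-qw_e\log n)$ otherwise. Call $\sigma$ *stable* if no change of one label increases $L$.

> **Algorithm 1.** Output a maximizer of $L$ among the typical stable labelings. If there are none, output any labeling.

Since $w_e\log n\le\kappa$, there is a constant $B$ such that, for all values $q,q'$ of $Q$,
$$|\ell_e(q')-\ell_e(q)|\le B\,(\mathbb 1\{e\in G\}+w_e\log n). \tag{4}$$
If $Q(Z_e)=q$ and $x=w_e\log n$, then for fixed real $t$,
$$\log\mathbb E\big[e^{t(\ell_e(q')-\ell_e(q))}\mid Z\big]=\log\big[xq'^{\,t}q^{1-t}+(1-xq')^t(1-xq)^{1-t}\big]=-x\varphi_t(q,q')+O(x^2). \tag{5}$$
For $t\in[0,1]$, the AM–GM inequality bounds (5) above by $-x\varphi_t(q,q')$.

Define the *discrepancy* of $\sigma$ by
$$\rho(\sigma)=w\{e:Q(\sigma_e)\ne Q(Z_e)\}.$$
Taking $t=1/2$ in (5) gives a constant $c_0>0$ such that
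$$\mathbb P\big(L(\sigma)\ge L(Z)\mid Z\big)\le n^{-c_0\rho(\sigma)}. \tag{6}$$

## V. Theoretical Guarantees of Algorithm 1

Throughout this section the host is admissible and $n$ is large.

**Lemma 1.** $Z$ is typical whp.

*Proof.* For fixed $v$ and $M$, McDiarmid's inequality applies with $c_u=\Delta_{uv}$, and $\sum_uc_u^2\le db\kappa/\log n$. The failure probability is at most $2\exp(-2\log n/(db\sqrt\kappa))=n^{-\omega(1)}$. Take a union bound. ∎

**Lemma 2.** Suppose the maps $(g_1,\dots,g_d)$ preserve $Q$.

(a) Every $g_l$ is a permutation.

(b) Any $d-1$ of the maps determine the remaining one.

(c) If $g_2,\dots,g_d\in\mathcal S_p$ and $g_2$ is a coordinate of some element of $\Lambda$, then $g_1\in\mathcal S_p$.

*Proof.* If $g_1i=g_1j$, then $Q(i,\cdot)=Q(j,\cdot)$, so $i=j$. This proves (a). The tuples preserving $Q$ therefore form a group closed under reordering. If $(g,\mathrm{id},\dots,\mathrm{id})$ belongs to it, then $Q(gi,\cdot)=Q(i,\cdot)$ for all $i$, so $g=\mathrm{id}$. This proves (b).

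For (c), multiply by an element of $\Lambda$ to arrange $g_2=\mathrm{id}$. For $l\ge3$, divide the tuple by its copy with positions $2$ and $l$ exchanged. After reordering, this gives a tuple with $g_l$ in position $1$, $g_l^{-1}$ in position $l$, and the identity elsewhere. Multiplying the original tuple by these gives $(g_1g_3\cdots g_d,\mathrm{id},\dots,\mathrm{id})$. By (b), $g_1g_3\cdots g_d=\mathrm{id}$. ∎

### A. Locating the errors

Given a field $\chi$, a set $S$ and a node $v\in S$, let
$$F_v=\{e\ni v:\ \chi\text{ violates }e,\text{ or }e-v\text{ meets }S\}.$$
Call $v$ *$\theta$-heavy* if $w(F_v)\ge\theta$, and *$\theta$-light* otherwise.

We use this with $S=\{v:\sigma_v\ne\chi_vZ_v\}$. In that case,
$$Q(j,\sigma_{e-v})=Q(\chi_v^{-1}j,Z_{e-v})\qquad\text{for all }j\text{ and all }e\ni v\text{ outside }F_v. \tag{7}$$
If $Z$ is typical, (3) and (7) show that each $(\beta/2)$-light node meets weight at least $\beta/2$ of hyperedges with $Q(\sigma_e)\ne Q(Z_e)$. Hence
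$$\rho(\sigma)\ge\frac{\beta}{2d}\,|\{v\in S:v\text{ is }(\beta/2)\text{-light}\}|. \tag{8}$$
The heavy nodes can be located using very little information.

**Lemma 3 (Containers).** Fix $\theta\in(0,a]$. For all large $n$, every $s\ge1$ and every field $\chi$ of cost at most $s$, there is a family $\mathcal C$ of at most $e^{2\sqrt\kappa s}$ sets, each of size at most $6dbs/\theta$, with the following properties.

(a) For each $C\in\mathcal C$, every node outside $C$ lies in a hyperedge satisfied by $\chi$.

(b) For every $S$ with $|S|\le s$, some $C\in\mathcal C$ contains all but at most $8\sqrt\kappa s/\theta$ of the $\theta$-heavy nodes of $S$.

*Proof.* See Appendix A. ∎

### B. Rigidity

Define the *gauge distance*
$$m(\sigma)=\min_{\pi\in\mathcal S_p^n}\big[\operatorname{cost}(\pi)+\operatorname{dist}(\sigma,\pi Z)\big].$$
The next lemma says that small discrepancy forces small gauge distance. It holds at every scale and does not require tameness.

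**Lemma 4 (Rigidity).** For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all large $n$. Let $s\ge1$, and let $\chi$ be a fixed field of cost at most $s$. Let $E$ be the event that $Z$ is typical and some typical $\sigma$ satisfies
$$\operatorname{dist}(\sigma,\chi Z)\le s,\qquad\rho(\sigma)\le\delta s,\qquad m(\sigma)>\varepsilon s .$$
Then $\mathbb P(E)\le2e^{-\delta s}$.

*Proof.* Implicit constants and $c_1,c_2,c_3>0$ depend only on $d,k,p,Q,a,b$. We choose a sampling rate $r$ and the number $\delta$ small in terms of $\varepsilon$, and then take $n$ large. Let $\mathcal C$ be given by Lemma 3 with $\theta=\beta/2$. In Steps 1–3, fix $Z\in E$ and a witness $\sigma$.

*Step 1: pass to a container.* Let $S=\{v:\sigma_v\ne\chi_vZ_v\}$. By (8) and Lemma 3, some $C\in\mathcal C$ has $|C|=O(s)$ and $|S\setminus C|=O(\delta s)$. Let $\sigma'$ equal $\sigma$ on $C$ and $\chi Z$ elsewhere.

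Call $e$ *defective* if $Q(\sigma_e)\ne Q(Z_e)$ or $e$ meets $S\setminus C$. The defective weight is $O(\delta s)$. Also let $\mathcal E$ consist of the hyperedges that meet $C$ or are violated by $\chi$, so that $w(\mathcal E)=O(s)$.

*Step 2: build a map at each node from a sample.* Let $R$ contain each node independently with probability $r$. For $v\in C$ and $i\in[k]$, let $\pi_v(i)$ be the least $j$ minimizing
$$W_v(i,j)=w\{e\ni v:\ e-v\subseteq R,\ \ Q(i,Z_{e-v})\ne Q(j,\sigma'_{e-v})\}.$$
For $v\notin C$, put $\pi_v=\chi_v$. The maps $\pi_v$ need not be permutations. They are determined by $R$, $Z_R$, $C$ and $\sigma_{R\cap C}$.

All but $O(\delta s)$ nodes $v\in C$ meet defective weight at most $\beta/4$. For such $v$, applying (3) to $\sigma$ gives
$$\mathbb E_RW_v(Z_v,\sigma_v)\le\tfrac14\beta r^{d-1},\qquad \mathbb E_RW_v(Z_v,j)\ge\tfrac34\beta r^{d-1}\quad(j\ne\sigma_v).$$
Two terms of $W_v$ are independent unless their hyperedges share a node other than $v$. Its variance is thus at most $db\kappa/\log n$. By Chebyshev's inequality, $\pi_v(Z_v)=\sigma_v$ with probability $1-o(1)$.

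Markov's inequality now shows that, with probability at least $1/2$ over $R$,
$$\operatorname{dist}(\pi Z,\sigma)=O(\delta s),\qquad|R\cap C|=O(rs),\qquad w\{e\in\mathcal E:e\cap R\ne\emptyset\}=O(rs). \tag{9}$$

*Step 3: find a statistic on which $Z$ deviates.* Suppose (9) holds. Write $p(i)=p_i$, put $A=(d^2+1)p_{\min}^{-d}$, and define
$$f_e(z)=A\,\mathbb 1\{Q((\pi z)_e)\ne Q(z_e)\}+\sum_{v\in e\cap C}\ \sum_{u\in e-v}\big(p(z_u)-p(\pi_uz_u)\big),$$
$$f(z)=\sum_{e\in\mathcal E,\ e\cap R=\emptyset}w_ef_e(z).$$
Let $\bar f_e$ and $\bar f$ be their means when $\pi$ is held fixed and $z$ has fresh i.i.d. coordinates with law $p$. We claim that
$$\bar f_e\ge c_1\,\mathbb 1\{\pi_e\notin\Lambda\}. \tag{10}$$

If $\pi_e$ does not preserve $Q$, then $\bar f_e\ge Ap_{\min}^d-d^2=1$. If it preserves $Q$, its maps are permutations by Lemma 2(a). Each term of the double sum then has mean
$$\tfrac12\sum_i\big(p(i)-p(\pi_ui)\big)^2\ge0 .$$
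If in addition $\pi_e\notin\Lambda$, this mean is positive for some $u\in e$, and necessarily $u\in C$. Moreover $e$ contains a second node of $C$. Otherwise Lemmas 3(a) and 2(c) would give $\pi_u\in\mathcal S_p$. So a positive term occurs in the double sum, which proves (10).

Let $x=w\{e:\pi_e\notin\Lambda\}$. All these hyperedges belong to $\mathcal E$. At most $dx/a$ nodes have $\pi_v\notin\mathcal S_p$. Replacing their maps by the identity gives a field of cost at most $x$. Therefore
$$\varepsilon s<m(\sigma)\le(1+d/a)x+O(\delta s).$$
For small $r$ and $\delta$, (9) and (10) give $\bar f\ge2c_2\varepsilon s$.

We next bound $f(Z)$. Replace $\pi Z$ by $\sigma$, and restore the hyperedges of $\mathcal E$ that meet $R$. By (9), this changes the value by $O((\delta+r)s)$. The indicator terms then total at most $A\rho(\sigma)$. With $H(y)=\sum_lp(y_l)$, the other terms total
$$\sum_{v\in C}\sum_{e\ni v}w_e\big(H(Z_{e-v})-H(\sigma_{e-v})\big)=o(s),$$
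by (2). For small $r$ and $\delta$ we conclude that
$$f(Z)\le\bar f-c_2\varepsilon s. \tag{11}$$

*Step 4: take a union bound.* Now fix $R$ and condition on $Z_R$. Each choice of $C$ and $\sigma_{R\cap C}$ determines a function $f$ of the independent labels outside $R$. Under the size bound in (9), there are at most $\exp(2\sqrt\kappa s+O(rs))$ choices.

For each choice, the bounded differences satisfy $c_u=O(w\{e\in\mathcal E:e\ni u\})$. Thus $\max_uc_u=O(1)$ and $\sum_uc_u=O(s)$. By McDiarmid's inequality, (11) has probability at most $e^{-c_3\varepsilon^2s}$.

For every $Z\in E$, some such choice satisfies (11) with probability at least $1/2$ over $R$. Averaging over $R$ and $Z$ gives
$$\tfrac12\mathbb P(E)\le\exp\big(2\sqrt\kappa s+O(rs)-c_3\varepsilon^2s\big).$$
Taking $r$ and $\delta$ small compared with $\varepsilon^2$ completes the proof. ∎

**Lemma 5.** On a tame host there are a constant $c>0$ and deterministic families $\mathcal X_s$, $s=1,2,\dots$, each consisting of at most $2|\mathcal A|e^{\epsilon_ns}$ fields of cost at most $s$, such that the following holds whp. For every typical $\sigma\notin\{gZ:g\in\mathcal A\}$, there are $s\ge1$ and $\chi\in\mathcal X_s$ with
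$$\operatorname{dist}(\sigma,\chi Z)\le s,\qquad\rho(\sigma)\ge cs. \tag{12}$$

*Proof.* Choose $s_n\to\infty$ so slowly that $s_n\le\log n$ and $|\mathcal A|e^{\epsilon_ns_n}<|\mathcal A|+1$. For $s\le s_n$, the cover in Definition 3 has at most $|\mathcal A|$ balls. The constant fields in $\mathcal A$ have cost zero and mutual distance $n$, so each ball contains exactly one of them.

After doubling $K$, we may therefore assume that the centers at every scale $s$ have cost at most $s$, and that they are these constant fields when $s\le s_n$. Let $\mathcal X_s$ consist of the constant fields in $\mathcal A$ and the centers at scale $s/(K+1)$.

Suppose first that $m(\sigma)\le s_n$. For some $g\in\mathcal A$, the set $S=\{v:\sigma_v\ne gZ_v\}$ satisfies $1\le|S|\le(K+1)\log n$. With $\chi=g$, we have $w(F_v)\le|S|\kappa/\log n=o(1)$ for all $v\in S$. So (8) gives (12) with $s=|S|$.

If $m(\sigma)>s_n$, put $s=\lceil(K+1)m(\sigma)\rceil$. Approximating a field that attains $m(\sigma)$ by a center gives $\chi\in\mathcal X_s$ with $\operatorname{dist}(\sigma,\chi Z)\le s$. Also $m(\sigma)>s/(2K+2)$. Apply Lemma 4 with $\varepsilon=1/(2K+2)$ to every integer $s\ge s_n$ and every $\chi\in\mathcal X_s$. The total failure probability is at most
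$$\sum_{s\ge s_n}4|\mathcal A|e^{(\epsilon_n-\delta)s}=o(1).$$
Outside this event, and for typical $Z$, we have $\rho(\sigma)>\delta s$. ∎

### C. The overall success probability (Theorem 2)

Condition on a typical $Z$ satisfying Lemma 5. Choose $\alpha>0$ with $\sum_vn^{-J\Delta_v}\le n^{-2\alpha}$.

*Single-node changes.* By (2), (5) and Chernoff's bound, for $j\ne Z_v$,
$$\mathbb P\big(L(Z^{v\to j})-L(Z)>-\alpha\log n\big)\le n^{\alpha-J\Delta_v+o(1)}.$$
Hence whp
$$L(Z^{v\to j})-L(Z)\le-\alpha\log n\qquad\text{for all }v\text{ and }j\ne Z_v. \tag{13}$$
Then $Z$ is stable, so the output $\sigma$ is typical and stable, with $L(\sigma)\ge L(Z)$. Suppose it is not of the form $gZ$ with $g\in\mathcal A$. Take $s$ and $\chi$ from (12), let $S=\{v:\sigma_v\ne\chi_vZ_v\}$, and put $\xi=cc_0/4$.

*Few errors are light.* Let $\alpha'=\alpha/(4B)$ and $\theta\le\min\{a,\alpha'\}$. For a $\theta$-light node $v\in S$, stability and (13) give
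$$L(\sigma)-L(\sigma^{v\to\chi_vZ_v})\ge0,\qquad L(Z^{v\to\chi_v^{-1}\sigma_v})-L(Z)\le-\alpha\log n .$$
By (7), these two differences have identical terms outside $F_v$. So (4) forces $|F_v\cap G|\ge\alpha'\log n$.

If the set $T$ of light nodes has size at least $\xi s$, then $\bigcup_{v\in T}F_v$ contains at least $y=\alpha'\xi s\log n/d$ hyperedges of $G$. For fixed $(\chi,S)$, this count has mean at most $\mu=\theta s\,(\max Q)\log n$. It reaches $y$ with probability at most $(e\mu/y)^y$, which is at most $n^{-3s}$ when $\theta$ is a small enough constant. There are at most $|\mathcal X_s|(n+1)^s$ pairs $(\chi,S)$. Summing over $s$, whp we have $|T|<\xi s$.

*Counting the remaining candidates.* By Lemma 3, $S$ now lies in a container apart from at most $2\xi s$ nodes. At scale $s$, the number of possible labelings $\sigma$ is at most
$$|\mathcal X_s|\;e^{2\sqrt\kappa s}\;k^{6dbs/\theta}\;(kn+1)^{2\xi s}\le e^{O(s)}n^{2\xi s}.$$
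This list does not depend on $G$. By (6), each member with $\rho(\sigma)\ge cs$ has $L(\sigma)\ge L(Z)$ with probability at most $n^{-4\xi s}$. Since $\sum_{s\ge1}e^{O(s)}n^{-2\xi s}=o(1)$, Theorem 2 follows. ∎

### D. Achievability in Theorems 3 and 4

If $\Lambda$ is trivial, every hyperedge containing a node with $\pi_v\ne\mathrm{id}$ is violated. So (1) holds with $h=a/d$, which proves Theorem 3(1). Tameness in Theorem 3(2) is proved in Appendix B.

For Theorem 4, assume statement 2. Maximize the likelihood of the observed hypergraph over the labelings that are typical for the original host. After a deletion of weight $o(n)$, the bound (6) becomes $\exp(-c_0\gamma_n(\rho(\sigma)-o(n)))$. A union bound over $k^n$ labelings gives $\rho(\sigma)=o(n)$ whp for the maximizer. Lemma 4, with $\chi=\mathrm{id}$ and $s=n$, then gives $m(\sigma)=o(n)$ whp. By statement 2, a field attaining $m(\sigma)$ is nearly constant. This is almost exact recovery. ∎

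## VI. Proofs of the Converse Results

**Lemma 6.** Suppose that whp at least $M_n\to\infty$ labelings have posterior probability at least that of $Z$. Then every estimator recovers the partition exactly with probability $o(1)$.

*Proof.* Whp the posterior probability of $Z$ is at most $1/M_n$. An estimator succeeds only if $Z$ belongs to a list of at most $k!$ labelings determined by $G$. Its success probability is therefore at most $k!/M_n+o(1)$. ∎

**Lemma 7.** If a field $\pi$ of cost zero takes two different values on $\Omega(n)$ nodes each, almost exact recovery is impossible.

*Proof.* The pairs $(Z,G)$ and $(\pi Z,G)$ have the same law. A successful estimator would thus be within $o(n)$ of relabelings of both $Z$ and $\pi Z$. But whp every label occurs $\Omega(n)$ times in both level sets, so $\pi Z$ is at distance $\Omega(n)$ from every relabeling of $Z$. ∎

### A. Proof of Theorem 1

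As in [1], [4], we look for ambiguous nodes in a sparse subset. Suppose $\sum_vn^{-J\Delta_v}\ge n^\varepsilon$. Divide $[a,b]$ into $\lceil\log n\rceil$ equal intervals. One of them gives a set $U_0$ of nodes with degrees $\Delta^*+o(1)$ and $|U_0|n^{-J\Delta^*}\ge n^{\varepsilon/2}$.

Keep each node of $U_0$ with probability $1/\log n$. The expected sum of codegrees among the kept nodes is at most $db|U_0|/\log^2n$. Fix an outcome with at least half the expected size and with codegree sum at most twice this bound. Retain the half of its nodes with the smallest codegree sums. This gives a set $U$ with
$$|U|n^{-J\Delta^*}\ge n^{\varepsilon/3},\qquad\sum_{u\in U}\Delta_{uv}=O(1/\log n)\quad(v\in U).$$

Let $(i,j)$ attain $J$. Condition on a typical $Z$ for which at least $p_i|U|/2$ nodes of $U$ have label $i$, as holds whp. For each such node write
$$L(Z^{v\to j})-L(Z)=X_v+X_v',$$
where $X_v$ collects the hyperedges meeting $U$ only in $v$. The $X_v$ are independent of each other and of all the $X'_u$. By (4), $\mathbb E|X_v'|=O(1)$. By (2) and (5), uniformly in $v$ and $Z$,
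$$\frac{\log\mathbb Ee^{tX_v}}{\Delta^*\log n}\to-\psi_{ij}(t)\qquad(t\in\mathbb R).$$

The Gärtner–Ellis theorem [20, Thm. 2.3.6] states that a finite differentiable limit of this kind gives a large deviation principle whose rate is its Legendre transform. Here $X_v/(\Delta^*\log n)$ has rate $I(x)=\sup_t(tx+\psi_{ij}(t))$. The function $\psi_{ij}$ is strictly concave and vanishes at $0$ and $1$. So $I(0)=J$, and $I$ is continuous near $0$. For a small constant $x>0$,
$$\mathbb P(X_v>x\Delta^*\log n)\ge n^{-J\Delta^*-\varepsilon/6}.$$

Whp this event occurs for at least $n^{\varepsilon/7}$ nodes. By Markov's inequality, whp at least half of them have $|X'_v|\le\sqrt{\log n}$. Changing any one of these labels to $j$ increases the posterior probability. Lemma 6 completes the proof. ∎

### B. Impossibility in Theorem 3(2)

On two disjoint complete hosts, use the identity on one part and a non-identity automorphism on the other. Lemma 7 applies.

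Now let $g\in\mathcal A\setminus\{\mathrm{id}\}$ fix community $i$, and put $r=\lfloor\log n/(4\log(1/p_i))\rfloor$. Divide $[n]$ into $\lfloor\sqrt n\rfloor$ nearly equal intervals. Extend each interval except the last by the first $r$ nodes of the next, and call the resulting sets *blocks*. For each block, add weight $\Delta(d-1)!\,n^{-(d-1)/2}$ to all its $d$-subsets. The degrees lie between $\Delta-o(1)$ and $2\Delta+o(1)$, and the codegrees are $O(n^{-1/2})$.

A cut with $y$ nodes on the minority side of a block has weight $\Omega(y)$ inside that block. If all blocks have the same majority side, a bottleneck $S$ therefore has $w(\partial S)=\Omega(|S|)=\omega(\log n)$. Otherwise two consecutive blocks have opposite majority sides, and each of their $r$ common nodes is in the minority in one of them. Hence $\lambda=\Omega(\log n)$.

Each overlap lies entirely in community $i$ with probability at least $n^{-1/4}$, independently. Whp there are $\omega(1)$ such overlaps. Applying $g$ to all nodes to the right of one of them changes neither the prior nor any hyperedge probability. These labelings are whp distinct, because every interval contains a label moved by $g$. Lemma 6 applies. ∎

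### C. Proof of Theorem 3(3)

Take $(g_1,\dots,g_d)\in\Lambda$ with $g_1\ne g_2$. Dividing it by its copy with the first two coordinates exchanged gives
$$(g,g^{-1},\mathrm{id},\dots,\mathrm{id})\in\Lambda,\qquad g=g_1g_2^{-1}\ne\mathrm{id}.$$
Passing to a power, assume that $g$ has prime order $q$. Since $d\ge3$ and $g$ preserves $p$,
$$\mathbb E\,Q(gi,j,Z_3,Z_4,\dots)=\mathbb E\,Q(gi,j,g^{-1}Z_3,Z_4,\dots)=\mathbb E\,Q(i,j,Z_3,Z_4,\dots).$$
Thus $(p,Q)\in\Xi$.

Products of reorderings of the tuple above show that $(g^{x_1},\dots,g^{x_d})\in\Lambda$ whenever $\sum_lx_l=0$ in $\mathbb Z_q$. Fix $x:[n]\to\mathbb Z_q$ with fibers of size $n/q+O(1)$. Give a common weight to the $d$-sets with $\sum_{v\in e}x_v=0$, and weight zero to the others. Every pair lies in $(1+o(1))\binom n{d-2}/q$ of these sets, so a suitable common weight gives the stated degrees and codegrees. The field $\pi_v=g^{x_v}$ has cost zero, and Lemma 7 applies. ∎

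### D. Impossibility in Theorem 4

Suppose statement 2 fails. Along a subsequence, some field of cost $o(n)$ is at distance $\Omega(n)$ from every constant field. It takes two values on $\Omega(n)$ nodes each. Delete the hyperedges it violates and apply Lemma 7. ∎

## VII. Conclusion, Discussions, and Future Directions

The GCH divergence governs errors at single nodes on every admissible host. Collective errors are governed by the gauge group. For $d\ge3$, that group determines whether the threshold needs nothing more from the host, needs connectivity, or needs a property that codegrees cannot detect.

We leave three questions open.

1. Algorithm 1 is an exhaustive search. A polynomial-time version for all models seems unlikely, since Example 1 on the complete host is a form of noisy 3-XOR with $O(n\log n)$ constraints (see [18]). For $d\ge3$ and models outside $\Xi$, is there an efficient algorithm on every admissible host with $\lambda=\omega(\log n)$?
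2. Tameness is sufficient for the GCH threshold, but we do not claim it is necessary. If $\Lambda$ is diagonal and no non-identity automorphism fixes a community, does $\lambda\to\infty$ suffice?
3. What replaces the threshold on a general host with codegrees of order $1/\log n$?

## Appendix A: Proof of Lemma 3

Let $X$ be the set of nodes meeting weight at least $\theta/2$ of hyperedges violated by $\chi$. Then $|X|\le2ds/\theta$. Every container will include $X$, which gives (a) because $\theta\le a$.

A $\theta$-heavy node $v\notin X$ satisfies $\sum_{u\in S}\Delta_{uv}\ge\theta/2$. If $s<\log n/\sqrt\kappa$, this sum is at most $\sqrt\kappa<\theta/2$, so $\mathcal C=\{X\}$ suffices.

Otherwise put $t=\lceil\sqrt\kappa s/\log n\rceil\le2\sqrt\kappa s/\log n$. For each $(u_1,\dots,u_t)\in[n]^t$, include the set
$$C=X\cup\Big\{v:\ \sum_{l=1}^t\Delta_{u_lv}\ge\frac{\theta t}{4s}\Big\}.$$
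There are at most $n^t\le e^{2\sqrt\kappa s}$ such sets. Since $\sum_v\Delta_{uv}\le db$, each has size at most $2ds/\theta+4dbs/\theta\le6dbs/\theta$.

Given a nonempty $S$, draw the $u_l$ independently and uniformly from $S$. For a heavy node $v\notin X$, the sum $\sum_l\Delta_{u_lv}$ has mean $\mu\ge\theta t/(2s)$ and variance at most $\mu\kappa/\log n$. Chebyshev's inequality gives
$$\mathbb P(v\notin C)\le\frac{4\kappa}{\mu\log n}\le\frac{8\sqrt\kappa}{\theta}.$$
Some outcome therefore satisfies (b). ∎

## Appendix B: Tameness for Diagonal Gauge Groups

Let $\Lambda$ be diagonal and $\lambda=\omega(\log n)$. Choose integers $\ell=\omega(\log n)$ with $\ell\le\lambda$ and $\ell=o(\log n/\kappa)$. Since $\kappa/\log n\ge a/n$, we have $\ell=o(n)$. By the definition of $\lambda$,
$$w(\partial S)\ge\tfrac a2\min\{|S|,|S^c|,\ell\}\qquad\text{for all }S. \tag{14}$$
Because $\Lambda$ is diagonal, every level set $U$ of a field $\pi$ satisfies $w(\partial U)\le\operatorname{cost}(\pi)$.

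*Small cost.* Let $\operatorname{cost}(\pi)\le s<a\ell/2$. By (14), each level set or its complement has at most $2s/a$ nodes. So $\pi$ equals a constant $g$ outside at most $2s/a$ nodes. If $g\notin\mathcal A$, the cost would be at least $a(n-\ell)/d>s$. Hence $|\mathcal A|$ balls of radius $2s/a$ suffice.

*Large cost.* Let $s\ge a\ell/2$ and $K=8d^2/a$. We show that at least half of any nonempty set $\mathcal F$ of fields of cost at most $s$ can be covered by $n^{O(s/\ell)}$ balls of radius $Ks$.

Let $D(u,v)$ be the fraction of $\pi\in\mathcal F$ with $\pi_u\ne\pi_v$. This is a pseudometric, and
$$\sum_{u,v}\Delta_{uv}D(u,v)\le d^2s .$$
Let $r_v$ be the least radius for which the closed $D$-ball about $v$ has at least $\ell$ nodes. The nodes at distance less than $r_v$ contribute at most $\ell\kappa/\log n\le a/2$ to the sum $\sum_u\Delta_{uv}\ge a$. Consequently $\sum_vr_v\le2d^2s/a$.

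Scan the nodes in increasing order of $r_v$. Make $v$ a *center* if its distance from every earlier center exceeds $2r_v$. Assign each node $v$ to a nearest center $c(v)$, so that $D(v,c(v))\le2r_v$. Distinct centers $v,v'$ are more than $2\max\{r_v,r_{v'}\}$ apart. The ball of radius $r_v$ about a center $v$ is therefore assigned entirely to $v$. Thus every cell of the resulting partition has at least $\ell$ nodes.

Round each field by setting $\bar\pi_v=\pi_{c(v)}$. The average of $\operatorname{dist}(\pi,\bar\pi)$ over $\mathcal F$ is at most $2\sum_vr_v\le Ks/2$. So at least half of $\mathcal F$ satisfies
$$\operatorname{dist}(\pi,\bar\pi)\le Ks,\qquad\operatorname{cost}(\bar\pi)\le(1+bK)s .$$

To count these rounded fields, take the graph with edge weights $\Delta_{uv}$ and contract each cell. The weight of a cut $S$ in this graph lies between $w(\partial S)$ and $d^2w(\partial S)$. By (14), every cut has weight at least $a\ell/2$.

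Karger and Stein [16] proved that, for an integer $j\ge1$, a connected weighted graph on at most $n$ vertices has at most $n^{2j}$ cuts of weight at most $j$ times the minimum. Each rounded field above is determined by at most $k!$ level sets, each of which is empty, all of $[n]$, or one side of a cut of weight $O(s)$. There are therefore $n^{O(s/\ell)}$ such fields, as claimed.

Apply this claim repeatedly to the fields not yet covered. There are at most $(k!)^n$ fields, so $O(n)$ rounds suffice. Since $s\ge a\ell/2$, the total number of balls is $\exp(O(s\log n/\ell))$. Definition 3 holds with $\epsilon_n=O(\log n/\ell)\to0$. ∎
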